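\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\begin{document}

\mainmatter

\title{Asymptotically Tight Bounds on Number of Steals in Complete Trees with Unit-Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Number of Steals in Complete Trees with Unit-Time Tasks}
\institute{}

\maketitle

\begin{abstract}
Leiserson, Schardl, and Suksompong showed that work stealing on a complete $k$-ary tree of height $h$ with $P$ processors makes at most $\sum_{i=1}^{P-1}(k-1)^i\binom{h}{i}$ steals. They asked whether tighter bounds hold when each task takes constant time. We answer this question for complete trees, assuming that steals are instantaneous and that an adversary decides when and from whom an idle processor steals. If every leaf takes unit time, then for fixed $P$ and $k^h\to\infty$, the maximum number of steals is asymptotic to $\sum_{i=1}^{P-1}c_Pc_{P-1}\cdots c_{P-i+1}\binom{h}{i}$, where $c_m=k-1-\lfloor (k-1)/m\rfloor$. For fixed $k\geq 3$ and $h\to\infty$, this improves the earlier bound by a factor of $\Theta(\min\{P,k\})$. For $k=2$ and $P\geq 3$, the leading binomial term is unchanged and the next one is halved.
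\end{abstract}

\section{Introduction}

A work-stealing scheduler lets a processor that has run out of work take some from another processor. Each steal costs communication and can cause additional cache misses \cite{ColeRa17}, so the number of steals is a basic measure of the scheduler's overhead.

The paradigm goes back to Burton and Sleep \cite{BurtonSl81} and Halstead \cite{Halstead84}, and most analyses of it assume that victims are chosen at random. Blumofe and Leiserson \cite{BlumofeLe99} proved an expected running time of $T_1/P+O(T_\infty)$ on $P$ processors for fully strict computations with work $T_1$ and span $T_\infty$. Later work treats multiprogrammed machines \cite{AroraBlPl98} and processors of different speeds \cite{BenderRa02}. Tchiboukdjian, Gast, and Trystram \cite{TchiboukdjianGaTr13} bounded the expected number of steal requests for unit-time tasks when a thief takes half of the tasks of a random victim.

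The closest work to ours is that of Leiserson, Schardl, and Suksompong \cite{LeisersonScSu16} (see also \cite{Suksompong14}), who studied the worst case. Suppose that there are $P=n+1$ processors, one holding a complete $k$-ary tree of height $h$ and the other $n$ holding nothing. They proved \cite[Theorem 3]{LeisersonScSu16} that the maximum number of steals is
\begin{equation}\label{eq:old}
\Phi(h,P)=\sum_{i=1}^n(k-1)^i\binom{h}{i}.
\end{equation}
Their model has no clock: a processor may keep a tree untouched for as long as the adversary likes. They asked whether the bounds can be tightened when each task takes constant time, so that a processor left alone eventually finishes its work. We know of no earlier progress on this question.

This paper answers the question for complete trees. Let $\Psi(h,P)$ be the maximum number of steals when each leaf takes unit time, steals are instantaneous, and an adversary decides when and from whom an idle processor steals. Our main result, Theorem \ref{thm:main}, is that
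\[
\Psi(h,P)=(1+o(1))\sum_{i=1}^n c_Pc_{P-1}\cdots c_{P-i+1}\binom{h}{i},
\qquad c_m=k-1-\left\lfloor\frac{k-1}{m}\right\rfloor,
\]
whenever $\max\{k,h\}/(P^2\log P)\to\infty$. For fixed $P$, this covers every way in which the tree can grow. If $k$ and $P$ are fixed and $h\to\infty$, the ratio $\Phi/\Psi$ tends to a limit between $q/e$ and $q$, where $q=\min\{P,k-1\}$, and the limit exceeds $1$ exactly when $k\geq3$. For binary trees and fixed $P\geq3$, the saving appears in the second term:
\[
\Psi(h,P)=\binom{h}{n}+\frac12\binom{h}{n-1}+O(h^{n-2}).
\]

We also allow the speeds of the processors to vary within a factor of $\rho$. Our upper bound is a recurrence that holds for all values of the parameters, never exceeds (\ref{eq:old}), and reduces to (\ref{eq:old}) when $\rho>k-2$. For fixed $k$, $P$, and $\rho$, it gives the correct leading term as $h\to\infty$. For fixed $k$, $P$, and $\rho$, we also find the leading term when several processors start with work.

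The paper proceeds as follows. Sections \ref{sec:setting} and \ref{sec:notation} give the model and the notation. Section \ref{sec:upper} proves the upper bounds when one processor starts with all the work. Section \ref{sec:lower} proves the lower bounds and derives the main result. Section \ref{sec:binary} finds the second term for binary trees, and Section \ref{sec:many} treats multiple starting processors. Section \ref{sec:conclusion} lists some questions that remain open.

\section{Setting}
\label{sec:setting}

This section adds time to the model of \cite{LeisersonScSu16} and shows that, for complete trees, the state of a processor is described by a single number.

There are $P=n+1\geq2$ processors. A processor is \emph{busy} if it holds a tree and \emph{idle} otherwise. Each leaf is a task consisting of one unit of work. Fix a real number $\rho\geq1$. An execution obeys two rules.

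\begin{enumerate}
\item A busy processor executes its leaves from left to right at a speed between $1$ and $\rho$, which may change over time. A leaf is deleted when it is completed.
\item An idle processor may, at any time, steal from a processor whose tree has at least two leaves, counting the leaf in progress. The thief takes the rightmost subtree of the victim's root. If this root is $v$, we say that the steal is \emph{at} $v$.
\end{enumerate}

A node that is left with one child is replaced by that child, so the steal operation is the same as in \cite{LeisersonScSu16}. Steals take no time, and steals at the same instant occur in some order. We use the word \emph{moment} for a point of the execution, distinguishing the states before and after each steal. The speeds, the victims, and the times of the steals are chosen by an adversary. In particular, an idle processor may wait. Unit-time tasks correspond to $\rho=1$.

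For example, consider two processors and a root with three leaves. Without a clock, two steals are possible. With unit-time tasks only one is, because the victim has at most one leaf left by the time the thief is idle again.

We identify the leaves of a complete $k$-ary tree with consecutive unit intervals, so that the nodes of height $a$ are the intervals $[ik^a,(i+1)k^a)$. Throughout the paper, every processor starts either idle or with a final segment of a complete $k$-ary tree, possibly the whole tree. The \emph{load} of a processor is the amount of unexecuted work that it holds.

\begin{lemma}
\label{lem:load}
A processor can be stolen from exactly when its load $x$ exceeds $1$. If $k^a<x\leq k^{a+1}$ for an integer $a\geq0$, then the thief receives a complete tree of height $a$, and the victim keeps load $x-k^a$.
\end{lemma}

\begin{proof}
We claim that the work of a busy processor is always an interval $[y,z)$ with $z$ an integer, and that if $k^a<z-y\leq k^{a+1}$ with $a\geq0$, then $k^a$ divides $z$ and $[y,z)$ lies in a node $v$ of height $a+1$. Every final segment of a node has this property. Given the property, $[y,z)$ meets at least two children of $v$. Hence $v$ is the root of the processor's tree, and a steal takes the node $[z-k^a,z)$. After some work or a steal, the processor holds an interval $[y',z')\subseteq[y,z)$ with $z'\in\{z,z-k^a\}$. If this interval is longer than $k^a$, the property holds with the same $v$. Otherwise it is a final segment of the node $[z'-k^a,z')$. This proves the claim. Finally, $[y,z)$ meets two leaves exactly when $z-y>1$. \qed
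\end{proof}

The possible executions therefore depend only on the loads. We will often use the fact that a group of processors with total load $x$ that steal only from one another finishes within time $x$.

\section{Notation}
\label{sec:notation}

This section collects the quantities that appear in our bounds. We fix $k\geq2$ and $\rho\geq1$, and write $\Psi(h,P)$ for the maximum number of steals when one of the $P$ processors starts with load $k^h$ and the others are idle.

\subsection*{Binomial Sums}

For integers $a<b$ with $b\geq0$, we set $\binom{a}{b}=0$. Given nonnegative numbers $\gamma_2,\gamma_3,\ldots$, let
\[
F_\gamma(h,m)=1+\sum_{i=1}^{m-1}\gamma_m\gamma_{m-1}\cdots\gamma_{m-i+1}\binom{h}{i}.
\]
Then $F_\gamma(0,m)=F_\gamma(h,1)=1$, and Pascal's identity gives
\begin{equation}\label{eq:F}
F_\gamma(h,m)=F_\gamma(h-1,m)+\gamma_mF_\gamma(h-1,m-1)\qquad(h\geq1,\ m\geq2).
\end{equation}
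If $\gamma_m=t(m-1)/m$ for some $t\geq0$, the products telescope, and
\begin{equation}\label{eq:telescope}
F_\gamma(h,P)=1+\sum_{i=1}^n\left(1-\frac{i}{P}\right)t^i\binom{h}{i}.
\end{equation}

\subsection*{Branching Numbers}

For $m\geq2$, let $\sigma_m=(m-1)\rho$, the largest total speed of $m-1$ processors. Define
\[
c_m=\left\lceil\frac{(k-1)\sigma_m}{\sigma_m+1}\right\rceil=k-1-\left\lfloor\frac{k-1}{\sigma_m+1}\right\rfloor,
\qquad K_m=c_2c_3\cdots c_m,
\]
and $K_1=1$. We have $1\leq c_m\leq k-1$, and for every integer $J$,
\begin{equation}\label{eq:cm}
J\leq c_m\quad\Longleftrightarrow\quad J-1<\sigma_m(k-J).
\end{equation}
In particular, $\delta_m=k-c_m-(c_m-1)/\sigma_m$ is positive. Let $\delta=\min\{1,\delta_2,\ldots,\delta_P\}$. When $\rho=1$, the number $\delta_m$ is a multiple of $1/(m-1)$, so $\delta\geq1/P$. In that case we also have
\begin{equation}\label{eq:cmrange}
(k-1)\,\frac{m-1}{m}\leq c_m\leq k\,\frac{m-1}{m}.
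\end{equation}

\section{Upper Bounds for One Starting Processor}
\label{sec:upper}

In this section, we derive a recurrence that bounds the number of steals for all $k$, $h$, $P$, and $\rho$. We then extract three closed forms from the analysis.

\subsection*{Recurrence}

The formula (\ref{eq:old}) rests on the observation that only one child of the root can make use of all $m$ available processors, while each of the other $k-1$ children can use $m-1$. With a clock, giving $m-1$ processors to one child after another has a price. Each such child must be completed before the next one gets its turn, and meanwhile the owner of the root is consuming children from the left. To make this precise, we count the processors that are busy at once.

\begin{definition}
The \emph{width} of an execution is the largest number of processors that are busy at one moment. Its \emph{count} is one more than its number of steals. For $m\geq1$, let $N(h,m)$ be the maximum count of an execution of width at most $m$, on any number of processors, that starts with a single busy processor of load at most $k^h$. Let $N(h,0)=0$.
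\end{definition}

The function $N$ is nondecreasing in both arguments. We have $N(0,m)=N(h,1)=1$ for $m\geq1$, and $\Psi(h,P)+1\leq N(h,P)$.

Let $h\geq1$ and $m\geq2$. Consider an execution of width at most $m$ that starts with a single load in $(k^{h-1},k^h]$, and measure both work and time in units of $k^{h-1}$. We call the work of the starting processor the \emph{trunk} until its load first drops to one unit or less. Each steal from the trunk takes a whole child of the root, which we call a \emph{stolen part}. Let $s$ be the number of stolen parts. When the trunk ceases to exist, the starting processor holds a nonempty final segment of a child, which we call the \emph{last part}.

A part is \emph{born} when it is stolen from the trunk or, for the last part, when the trunk ceases to exist. It is \emph{unfinished} as long as some of its work is unexecuted, whether or not it has been born. At every moment, each busy processor either holds the trunk or works inside one part that has been born. From its birth on, each part undergoes an execution of its own, which starts with a single load of at most one unit. The count of the whole execution is the sum of the counts of its $s+1$ parts.

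\begin{lemma}
\label{lem:parts}
In the situation above, the following statements hold.
\begin{enumerate}[(a)]
\item At most one part has width $m$.
\item At most $c_m+1$ parts have width at least $m-1$.
\item We have $s\leq\min\{k-1,c_m+1\}$. If $\rho=1$, then also $s<(k+1)(m-1)/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) is the observation from \cite{LeisersonScSu16}. When one part occupies $m$ processors, all other parts must be finished, so none of them can occupy $m$ processors later.

Write $\sigma=\sigma_m$, and let $R$ be the work outside the $s$ stolen parts. Its size is at most $k-s$. As long as $R$ is unfinished, some processor is executing it, so at most $m-1$ processors are executing stolen parts. Suppose that $R$ is unfinished at time $t$ and that $w$ units of the stolen parts have been executed by then. It follows that
\begin{equation}\label{eq:race}
w\leq\sigma t<\sigma(k-s).
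\end{equation}

For (b), suppose that exactly $J+1$ parts have width at least $m-1$. Since $c_m\geq1$, we may assume that $J\geq2$. For each of these parts, choose a moment at which it occupies at least $m-1$ processors. Name the parts $u_1,\ldots,u_{J+1}$ so that the chosen moments satisfy $\tau_1\leq\cdots\leq\tau_{J+1}$.

At moment $\tau_{J-1}$, at most one processor is busy outside $u_{J-1}$, while both $u_J$ and $u_{J+1}$ are unfinished. That processor must therefore hold the trunk. Consequently, at this moment $R$ is unfinished, the parts $u_1,\ldots,u_{J-2}$ are finished, and the last part has not been born. In particular, $u_1,\ldots,u_{J-1}$ are stolen parts.

\underline{Case 1}: $u_J$ and $u_{J+1}$ are both stolen parts.

Then $s\geq J+1$, and (\ref{eq:race}) at moment $\tau_{J-1}$ gives $J-2<\sigma(k-J-1)$. Since $\sigma\geq1$, we obtain $J-1<\sigma(k-J)$.

\underline{Case 2}: One of $u_J$ and $u_{J+1}$ is the last part.

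Then $R$ is unfinished at moment $\tau_J$. At this moment $u_J$ occupies at least $m-1$ processors and another processor holds work of $u_{J+1}$, so $u_1,\ldots,u_{J-1}$ are finished. Since $s\geq J$, inequality (\ref{eq:race}) again gives $J-1<\sigma(k-J)$.

In either case, (\ref{eq:cm}) yields $J\leq c_m$.

For (c), the bound $s\leq k-1$ is clear, and we may assume that $s\geq1$. Just after the last steal from the trunk, $R$ is unfinished, and at most $m-2$ processors other than the thief and the victim are busy. Each of them has a load of at most one unit. Hence at least $(s-1)-(m-2)$ units of the earlier stolen parts have been executed, and (\ref{eq:race}) gives
\[
s-m+1<\sigma(k-s).
\]
For $\rho=1$, this rearranges to $sm<(k+1)(m-1)$. For every $\rho$, it implies $s-2<\sigma(k-s+1)$, because $m-3\leq\sigma$. Thus $s-1\leq c_m$ by (\ref{eq:cm}). \qed
\end{proof}

\begin{theorem}
\label{thm:recurrence}
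Let $h\geq1$ and $m\geq2$, and let $b_m=\min\{1,k-1-c_m\}$. Then
\[
N(h,m)\leq N(h-1,m)+c_mN(h-1,m-1)+b_mN(h-1,m-2).
\]
\end{theorem}

\begin{proof}
If the starting load is at most $k^{h-1}$, the count is at most $N(h-1,m)$. Otherwise, sort the parts by decreasing width. By Lemma \ref{lem:parts}, there are at most $1+c_m+b_m$ of them. The first has width at most $m$, the next $c_m$ have width at most $m-1$, and any further part has width at most $m-2$. Adding their counts proves the theorem. \qed
\end{proof}

\subsection*{Closed Forms}

\begin{corollary}
\label{cor:upper}
For all $h\geq0$ and $P=n+1\geq2$, we have
\begin{enumerate}[(a)]
\item $\Psi(h,P)\leq\Phi(h,P)$;
\item $\Psi(h,P)+1\leq N(h,P)\leq K_P\binom{h+n}{n}$;
\item $\Psi(h,P)\leq\sum_{i=1}^n\left(1-\frac{i}{P}\right)(k+1)^i\binom{h}{i}$, provided that $\rho=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $c_m+b_m\leq k-1$, Theorem \ref{thm:recurrence} and (\ref{eq:F}) give $N\leq F_\gamma$ with $\gamma_m=k-1$. This proves (a). When $\rho=1$, Lemma \ref{lem:parts}(a) and (c) give
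\[
N(h,m)\leq N(h-1,m)+(k+1)\,\frac{m-1}{m}\,N(h-1,m-1),
\]
so (c) follows from (\ref{eq:F}) and (\ref{eq:telescope}).

For (b), we show by induction on $h$ that $N(h,m)\leq K_m\binom{h+m-1}{m-1}$ for all $m\geq1$. This is clear if $h=0$ or $m=1$. For $m=2$, Theorem \ref{thm:recurrence} gives $N(h,2)\leq1+c_2h$, which suffices. For $m\geq3$ and $h\geq1$, we use $c_mK_{m-1}=K_m$ and $b_mK_{m-2}\leq K_m$ to obtain
\begin{align*}
\frac{N(h,m)}{K_m}&\leq\binom{h+m-2}{m-1}+\binom{h+m-3}{m-2}+\binom{h+m-4}{m-3}\\
&\leq\binom{h+m-2}{m-1}+\binom{h+m-2}{m-2}=\binom{h+m-1}{m-1},
\end{align*}
which completes the induction. \qed
\end{proof}

If $\rho>k-2$, then $c_m=k-1$ and $b_m=0$ for all $m$, and the bound given by Theorem \ref{thm:recurrence} is exactly (\ref{eq:old}). If $\rho\leq k-2$, then $c_2<k-1$, so Corollary \ref{cor:upper}(b) has a smaller leading coefficient in $h$ than (\ref{eq:old}).

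\section{Lower Bounds for One Starting Processor}
\label{sec:lower}

In this section, we show that Corollary \ref{cor:upper}(b) is asymptotically tight for tall trees and that Corollary \ref{cor:upper}(c) is asymptotically tight for wide trees. Together, the two results give the main formula.

\subsection*{Tall Trees}

The adversary wants two things from a stolen child. It should generate many steals, and it should be completed almost as fast as possible, before the victim consumes too much of the trunk. We separate these goals. First we execute nearly all of the child at full speed, using the list-scheduling argument of Graham \cite{Graham69}. Then we generate the steals on a small subtree that is left over. Staggered starting times ensure that exactly one such subtree remains.

\begin{lemma}
\label{lem:drain}
Let $q\geq1$, and let $\varepsilon$ and $B$ be powers of $k$ with $1\leq\varepsilon<B$ and $q\varepsilon\leq B$. Suppose that one of $q$ processors has load $x$, a positive multiple of $B$, and the others are idle. Within time $(x/q+2B)/\rho$, they can reach a state in which one processor has load exactly $\varepsilon$ and the others are idle.
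\end{lemma}

\begin{proof}
We run all processors at speed $\rho$, so after rescaling time we may assume that $\rho=1$. Number the processors $0,\ldots,q-1$, with processor $0$ holding the load. Processor $i$ starts at time $i\varepsilon<B$. From then on, whenever it is idle, it immediately steals from a processor whose load exceeds $B$. If there is none, it retires for good. Thus each processor is busy from its start to its retirement.

By Lemma \ref{lem:load}, every steal moves a multiple of $B$. Hence, from its start to its retirement, the load of processor $i$ plus the current time is congruent to $i\varepsilon$ modulo $B$. It therefore steals and retires only at times congruent to $i\varepsilon$ modulo $B$. In particular, any two retirement times differ by at least $\varepsilon$.

Let $r$ be the last retirement time. Processor $0$ retires at a positive multiple of $B$, so $r\geq B$. The processor that retires at $r$ has started by time $r-B$ and makes no steal during $(r-B,r)$, and all others have retired by time $r-\varepsilon$. The required state is therefore reached at time $r-\varepsilon$.

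Let $r'$ be the first retirement time. From then on no load exceeds $B$, so there are no more steals, and $r\leq r'+B$. If $r'>B$, all $q$ processors are busy between times $B$ and $r'$. Thus $r'\leq B+x/q$, and $r\leq x/q+2B$. \qed
\end{proof}

\begin{theorem}
\label{thm:tall}
Let $\ell=\lceil\log_k(3P/\delta)\rceil$ and $d=2\ell+1$. For all $h\geq0$, we have
\[
K_P\binom{h-dn}{n}\leq\Psi(h,P)+1\leq K_P\binom{h+n}{n}.
\]
In particular, $\Psi(h,P)=K_Ph^n/n!+O(h^{n-1})$ for fixed $k$, $P$, and $\rho$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}(b). Call a load \emph{nearly full of height $h$} if it lies in $[k^h-k^{h-d},k^h]$. Let $L(h,m)$ be the largest integer such that $m$ processors can achieve a count of at least $L(h,m)$ from every single nearly full load of height $h$. Clearly $L(h,m)\geq1$. We claim that for $2\leq m\leq P$ and $h\geq d+1$,
\begin{equation}\label{eq:L}
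L(h,m)\geq L(h-1,m)+c_mL(h-1-d,m-1).
\end{equation}

Measure work and time in units of $k^{h-1}$, and put $\beta=k^{-\ell-1}$. The starting processor, which we call the owner, runs at speed $1$. Its initial load is at least $k-k^{1-d}\geq k-\beta$.

We first perform $c_m-1$ rounds. In each round, one unit is stolen from the owner. The $m-1$ other processors apply Lemma \ref{lem:drain} to it, with $B$ equal to $\beta$ units and $\varepsilon$ equal to $k^{-d}$ units. This is allowed because $B/\varepsilon=k^\ell\geq P$ and $h-1\geq d$. They are left with a complete tree of height $h-1-d$, on which they achieve a count of at least $L(h-1-d,m-1)$. The round ends when this tree is finished. Including its first steal, a round makes at least $L(h-1-d,m-1)$ steals, and it takes time at most $1/\sigma_m+3\beta$.

Throughout these rounds, the load of the owner is at least
\[
k-\beta-(c_m-1)\left(1+\frac1{\sigma_m}+3\beta\right)=1+\delta_m-(3c_m-2)\beta\geq1+\beta,
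\]
where we used $3k\beta\leq\delta$. Each round can therefore begin by stealing one unit, as we assumed.

Next, we wait until the load of the owner is exactly $1+k^{-d}$, and steal one more unit. The thief runs at speed $1$. The owner is left with a complete tree of height $h-1-d$, on which it and the $m-2$ idle processors achieve a count of at least $L(h-1-d,m-1)$. They finish within time $k^{-d}$. At that point, the thief has a nearly full load of height $h-1$ and all other processors are idle. This proves (\ref{eq:L}).

We now show by induction that $L(h,m)\geq K_m\binom{h-d(m-1)}{m-1}$. There is nothing to prove if $m=1$ or $h<(d+1)(m-1)$. Otherwise, (\ref{eq:L}) gives
\[
L(h,m)\geq K_m\left(\binom{h-1-d(m-1)}{m-1}+\binom{h-1-d(m-1)}{m-2}\right),
\]
and Pascal's identity completes the induction. Taking $m=P$ proves the theorem. \qed
\end{proof}

With two processors, no levels need to be sacrificed, and we obtain an exact answer.

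\begin{corollary}
\label{cor:two}
For all $h\geq0$, we have $\Psi(h,2)=c_2h$. For unit-time tasks, this equals $\lfloor k/2\rfloor h$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:recurrence} gives the upper bound. Let $\eta=\delta/2$, and suppose that the only busy processor has a load in $[k^j-\eta,k^j]$, where $j\geq1$. It runs at speed $1$ while the other processor steals $c_2-1$ children in succession and executes them at speed $\rho$. Its load stays at least $(1+\delta_2)k^{j-1}-\eta\geq k^{j-1}+\eta$. Wait until the load is $k^{j-1}+\eta$, steal once more, and run both processors at speed $1$ for time $\eta$. We have made $c_2$ steals, and the only busy processor has load $k^{j-1}-\eta$. Repeating this for $j=h,\ldots,1$ gives $c_2h$ steals. \qed
\end{proof}

\subsection*{Wide Trees}

When $h$ is small, we cannot afford to give up $d$ levels. For unit-time tasks and large $k$, however, the natural recursive execution is already fast enough.

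\begin{theorem}
\label{thm:wide}
Let $\rho=1$, $k\geq2P$, and $h\geq1$. Then
\[
\sum_{i=1}^n\left(1-\frac iP\right)(k-2P)^i\binom hi\leq\Psi(h,P)\leq\sum_{i=1}^n\left(1-\frac iP\right)(k+1)^i\binom hi.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}(c). Let
\[
\gamma_m=(k-2P)\,\frac{m-1}{m},\qquad\theta_m=\frac1m+\frac{2(m-1)}{k}.
\]
We show by induction on $h$ that for $1\leq m\leq P$, a group of $m$ processors can finish a single load $k^h$ within time $\theta_mk^h$ with a count of at least $F_\gamma(h,m)$. By (\ref{eq:telescope}), this proves the theorem. The case $m=1$ is clear, so let $m\geq2$ and $p=(m-1)/m\geq1/2$.

If $h=1$, then at every integer time, the $m-1$ other processors steal one leaf each from the owner, as far as this is possible. The execution takes time $\lceil k/m\rceil\leq\theta_mk$. The owner executes one leaf per step, so the number of steals is $k-\lceil k/m\rceil\geq pk-1\geq\gamma_m$.

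Now let $h\geq2$, and measure work and time in units of $k^{h-1}$. Put $\theta=\theta_{m-1}$ and $s=\lfloor(k-1)/(1+\theta)\rfloor$. We perform $s$ rounds. In each, one unit is stolen from the owner, and the $m-1$ other processors finish it within time $\theta$ by the induction hypothesis. The rounds are possible and leave the owner with at least one unit, since $k-s(1+\theta)\geq1$. At time $k-s-1$, the owner has exactly one unit, and we apply the induction hypothesis to it with all $m$ processors. The total time is at most $k-s$, and the count is at least
\[
sF_\gamma(h-1,m-1)+F_\gamma(h-1,m).
\]

It remains to estimate $s$. With $\eta=2(m-2)/k$, we have $1/(1+\theta)=p/(1+p\eta)\geq p(1-\eta)$. Hence
\[
s\geq p(k-1)(1-\eta)-1\geq p(k-2m+3)-1.
\]
This gives $s\geq p(k-2m+1)\geq\gamma_m$, so the count is at least $F_\gamma(h,m)$ by (\ref{eq:F}). It also gives $k-s\leq k/m+2m-2=\theta_mk$, which is the required bound on the time. \qed
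\end{proof}

\subsection*{Formula}

We can now prove our main result. It says that for unit-time tasks, the power $(k-1)^i$ in (\ref{eq:old}) should be replaced by a product of $i$ branching numbers.

\begin{theorem}
\label{thm:main}
There is an absolute constant $A$ such that the following holds. If $\rho=1$, $k\geq2$, $h\geq1$, and $\max\{k,h\}\geq AP^2\log P$, then
\[
\Psi(h,P)=\left(1+O\left(\frac{P^2\log P}{\max\{k,h\}}\right)\right)\sum_{i=1}^{n}c_Pc_{P-1}\cdots c_{P-i+1}\binom hi,
\]
where $c_m=k-1-\lfloor(k-1)/m\rfloor$ and the implied constant is absolute.
\end{theorem}

\begin{proof}
Denote the sum by $M$, and note that $M\geq1$.

\underline{Case 1}: $k\geq h$.

By (\ref{eq:telescope}) and (\ref{eq:cmrange}), $M$ lies between the two bounds in Theorem \ref{thm:wide}. The ratio of these bounds is at most $((k+1)/(k-2P))^n=1+O(P^2/k)$.

\underline{Case 2}: $h>k$.

We have
\[
K_P\binom hn\leq M+1\leq K_P\sum_{i=0}^n\binom hi\leq K_P\binom{h+n}{n},
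\]
where the last step follows from Vandermonde's identity. Thus $M+1$ lies between the two bounds in Theorem \ref{thm:tall}. Since $\delta\geq1/P$, we have $d=O(\log P)$. For large enough $A$, the ratio of the two bounds is at most
\[
\left(1+\frac{(d+1)n}{h-(d+1)n}\right)^n=1+O\left(\frac{P^2\log P}{h}\right).
\]
As $M+1\leq2M$, the claim follows. \qed
\end{proof}

When $\rho=1$, the executions constructed in Theorems \ref{thm:tall} and \ref{thm:wide} steal only at integer times. Theorem \ref{thm:main} therefore also holds for processors that proceed in synchronous steps. The next corollary measures the improvement over (\ref{eq:old}).

\begin{corollary}
\label{cor:gain}
Let $\rho=1$, and fix $P$.
\begin{enumerate}[(a)]
\item For fixed $k$ and $h\to\infty$, the ratio $\Phi(h,P)/\Psi(h,P)$ tends to $(k-1)^n/K_P$. This limit lies in $[q/e,q]$, where $q=\min\{P,k-1\}$, and it exceeds $1$ exactly when $k\geq3$.
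\item For fixed $h\geq1$ and $k\to\infty$, the ratio tends to $P/(P-\min\{h,n\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The two limits follow from Theorems \ref{thm:tall} and \ref{thm:wide}. Since $c_m=k-1$ exactly when $m\geq k$, the limit in (a) equals $\prod_{m=2}^q(k-1)/c_m$, and every factor of this product exceeds $1$. By (\ref{eq:cmrange}), the product lies between $q(1-1/k)^{q-1}\geq q/e$ and $q$. \qed
\end{proof}

\section{Binary Tree and One Starting Processor}
\label{sec:binary}

In this section, we take $k=2$ and $\rho=1$. Every $c_m$ equals $1$, so Theorem \ref{thm:tall} shows that the leading term of (\ref{eq:old}) is attained even with unit-time tasks. For $P=2$, nothing at all is saved, by Corollary \ref{cor:two}. We show that for $P\geq3$, the clock removes exactly half of the second term.

\begin{theorem}
\label{thm:binary}
Let $k=2$ and $\rho=1$, and fix $P=n+1\geq3$. As $h\to\infty$,
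\[
\Psi(h,P)=\binom hn+\frac12\binom h{n-1}+O(h^{n-2}).
\]
\end{theorem}

\begin{proof}
For $m\geq2$, let $g_m(h)=\binom h{m-1}+\frac12\binom h{m-2}$. Then $g_3(h)=h^2/2$, and $g_m(h+1)-g_m(h)=g_{m-1}(h)$ for $m\geq3$. Implied constants in this proof may depend on $m$.

\smallskip
\noindent\emph{Upper bound.}
It suffices to prove that $N(h,3)\leq f(h)$, where $f(h)=(h^2+5)/2$. Indeed, Theorem \ref{thm:recurrence} gives $N(h,m)\leq1+\sum_{j<h}N(j,m-1)$, and induction on $m$ then gives $N(h,m)\leq g_m(h)+O(h^{m-3})$ for all $m\geq3$.

Theorem \ref{thm:recurrence} also gives $N(h,2)\leq h+1$ and $N(h,3)\leq1+h+\binom h2$, which settles $h\leq3$. Let $h\geq4$, and argue by induction on $h$. If there is no steal at the root, the count is at most $f(h-1)$. Otherwise, the two children of the root give two parts. By Lemma \ref{lem:parts}(a), one of them, $u$, has width at most $2$ and hence count at most $h$. Call the other one $v$. If there is no steal at $v$, the total count is at most $h+f(h-2)\leq f(h)$. Otherwise, the children of $v$ likewise give two parts $u'$ and $v'$, where $u'$ has width at most $2$. The counts of $u$, $u'$, and $v'$ add up to at most
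\[
h+(h-1)+f(h-2)=f(h)+1.
\]
If there is no steal at one of these three nodes, the corresponding term decreases by at least $1$, and we are done. (For $v'$, this uses $f(h-3)\leq f(h-2)-1$.)

Suppose, then, that there are steals at all three nodes. Just after the earlier of the steals at $u'$ and $v'$, three processors are busy inside $v$, so $u$ is finished. Since there was a steal at $u$, it contained more than $2^{h-2}$ work at the time of the steal at the root. As its width is at most $2$, more than $2^{h-3}$ time has passed since then. During all that time, the left child of $v$ was being executed, so less than $2^{h-3}$ of its work remains. A steal at that child requires a load greater than $2^{h-3}$, so it can occur neither at this instant nor later. This is a contradiction.

\smallskip
\noindent\emph{Lower bound.}
We first observe that from a load in $(2^b,\frac43\cdot2^b]$, where $b\geq0$, two processors can make $b+1$ steals and finish within time $t_b=(2^{b+1}+1)/3$. For $b=0$, one steal suffices. For $b\geq1$, steal $2^b$ and wait for time $2^b/3$. The victim is then idle and the thief has load $\frac43\cdot2^{b-1}$, so the observation follows by induction.

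We now prove the following two statements for every $m\geq3$.
\begin{itemize}
\item[]$(\mathrm{A}_m)$ From any single load in $[\frac{25}{16}\cdot2^a,2^{a+1}]$, a group of $m$ processors can make at least $g_m(a+1)-O(a^{m-3})$ steals.
\item[]$(\mathrm{B}_m)$ For all large $a$, from the single load $\frac98\cdot2^a$, a group of $m$ processors can make at least $g_m(a+1)-O(a^{m-3})$ steals and finish within time $\frac7{16}\cdot2^a$.
\end{itemize}
The theorem follows from $(\mathrm{A}_P)$ with $a=h-1$.

\underline{Step 1}: $(\mathrm{A}_3)$ holds.

After waiting, we may assume that the load lies in $(\frac32\cdot2^a,\frac53\cdot2^a]$. Let $a\geq4$. Steal $2^a$, apply the observation with $b=a-1$ to the victim and the third processor, and let time $t_{a-1}$ pass in all. The thief now has load $\frac43\cdot2^{a-1}-\frac13$, and the others are idle. Steal $2^{a-1}$ from it, which leaves it with $\frac43\cdot2^{a-3}-\frac13>2^{a-3}$. Apply the observation with $b=a-3$, and let time $t_{a-3}$ pass in all. The only busy processor now has load
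\[
\tfrac53\cdot2^{a-2}-\tfrac13\in\left(\tfrac32\cdot2^{a-2},\tfrac53\cdot2^{a-2}\right].
\]
We have made $1+a+1+(a-2)=g_3(a+1)-g_3(a-1)$ steals. Repeating this while $a\geq4$ proves $(\mathrm{A}_3)$.

\underline{Step 2}: $(\mathrm{A}_m)$ implies $(\mathrm{B}_m)$.

Suppose that the only busy processor has load $(1+y)2^b$, where $y\in\{\frac18,\frac{27}{32}\}$ and $b$ is large. Steal $2^b$. The victim and the $m-2$ idle processors apply Lemma \ref{lem:drain} to the load $y2^b$, with $B=2^{b-8}$ and $\varepsilon=2^{-m}B$. They then apply Theorem \ref{thm:tall} to the remaining tree, whose height is $b-O(1)$. This gives at least $g_{m-1}(b)-O(b^{m-3})$ steals. Since $m-1\geq2$, it takes time at most $y2^{b-1}+3B\leq(\frac y2+\frac1{64})2^b$. Let exactly $(\frac y2+\frac1{64})2^b$ time pass. The thief then has load $(1+y')2^{b-1}$, where $y'=\frac{31}{32}-y$ is the other permitted value of $y$.

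Starting from the load $\frac98\cdot2^a$, do this seven times. The resulting load is $\frac{59}{32}\cdot2^{a-7}$, to which we apply $(\mathrm{A}_m)$. The number of steals is at least
\[
\sum_{b=a-6}^{a}g_{m-1}(b)+g_m(a-6)-O(a^{m-3})=g_m(a+1)-O(a^{m-3}),
\]
and the total time is at most
\[
\frac43\left(\frac5{64}+\frac{14}{64}\right)2^a+2^{a-6}=\frac{79}{192}\cdot2^a<\frac7{16}\cdot2^a.
\]

\underline{Step 3}: $(\mathrm{B}_{m-1})$ implies $(\mathrm{A}_m)$ for $m\geq4$.

Given a load in $[\frac{25}{16}\cdot2^b,2^{b+1}]$ with $b$ large, wait until it equals $\frac{25}{16}\cdot2^b$, and steal $2^b$. The victim keeps $\frac98\cdot2^{b-1}$. By $(\mathrm{B}_{m-1})$, it and the $m-2$ idle processors make at least $g_{m-1}(b)-O(b^{m-4})$ steals and finish within time $\frac7{16}\cdot2^{b-1}$. The thief then has a load in $[\frac{25}{16}\cdot2^{b-1},2^b]$, so we can repeat. Summing over $b$ from $a$ down to a constant proves $(\mathrm{A}_m)$. \qed
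\end{proof}

The lower bounds in Theorem \ref{thm:binary} and Corollary \ref{cor:two} use steals at noninteger times, so we do not claim them for synchronous steps.

\section{Complete Trees and Multiple Starting Processors}
\label{sec:many}

In this section, we return to general $k$ and $\rho$ and let the processors start with arbitrary loads $x_1,\ldots,x_P\geq0$. This includes the almost complete $k$-ary trees of \cite{LeisersonScSu16}, which are the loads of the form $b\cdot k^h$ with $1\leq b\leq k-1$.

Without a clock, $P$ equal trees generate at least as many steals as one of them alone. With unit-time tasks they generate none, since all processors finish together. This suggests that the relevant parameter is the imbalance of the loads. A similar dependence is known for the expected number of requests in randomized work stealing \cite{TchiboukdjianGaTr13}.

\begin{theorem}
\label{thm:many}
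Fix $k$, $P$, and $\rho$, and let $\Delta=\max_ix_i-\min_ix_i/\rho$. If $\Delta\leq1$, no steal can occur. Otherwise, the maximum number of steals is
\[
\frac{K_P}{n!}H^n+O(H^{n-1}),\qquad\text{where }H=\lceil\log_k\Delta\rceil.
\]
The implied constant depends only on $k$, $P$, and $\rho$.
\end{theorem}

\begin{proof}
No processor is idle before time $t_0=\min_ix_i/\rho$, and at that time every load is at most $\Delta$. This proves the first claim. For the upper bound, we order the $P$ trees as in \cite{LeisersonScSu16}, here by the time at which they are finished. As long as the $j$th tree is unfinished, each of the $P-j$ later trees occupies a processor. The execution of the $j$th tree from time $t_0$ on therefore has width at most $j$. By Corollary \ref{cor:upper}(b), the number of steals is at most
\[
\sum_{j=1}^P(N(H,j)-1)\leq\frac{K_P}{n!}H^n+O(H^{n-1}).
\]

For the lower bound, we may assume that $H\geq P$. Choose a processor $p$ of maximum load $T$ and a different processor of minimum load, which we call the \emph{helper}. Run the helper at speed $\rho$ until it becomes idle at time $t_0=T-\Delta$. All other work is done at speed $1$. We leave $p$ alone for now and arrange for all other processors to finish well before it. Put $\lambda_j=k^{H-1-j}$ for $0\leq j\leq P-1$, and note that $\lambda_0<\Delta$.

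We treat the remaining $P-2$ processors in stages $j=1,\ldots,P-2$. Before stage $j$, there is a helper that is idle by time $T-\lambda_{j-1}$. Stage $j$ takes place at time $T-\lambda_j-\lambda_{j+1}\geq T-\lambda_{j-1}$. Pick an untreated processor $p'$. Its load is at most $\lambda_j+\lambda_{j+1}$. If the load is at most $\lambda_j$, then $p'$ finishes by time $T-\lambda_{j+1}$, and we set it aside. Otherwise, the helper steals $\lambda_j$ from $p'$. The helper then finishes at time $T-\lambda_{j+1}$ and is set aside, while $p'$ is idle by time $T-\lambda_j$ and becomes the new helper.

At time $T-\lambda_{P-1}$, processor $p$ has load $\lambda_{P-1}=k^{H-P}$, and all others are idle. By Theorem \ref{thm:tall}, we can make at least $K_P\binom{H-P-dn}{n}-1$ further steals, which proves the lower bound. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have determined the asymptotic maximum number of steals in complete $k$-ary trees with unit-time tasks whenever $\max\{k,h\}$ is large compared with $P^2\log P$. In this range, this answers the question of Leiserson, Schardl, and Suksompong on constant-time tasks. Three problems remain open.

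\begin{itemize}
\item Our upper bounds hold for every $P$, but we have not shown them to be tight when $P$ is large compared with both $k$ and $h$. What is the maximum number of steals in that range?
\item Our upper bounds hold for every stealing policy in the model, while our lower bounds let idle processors wait. How much smaller is the maximum if an idle processor must steal as soon as it can?
\item Without a clock, the maximum for an arbitrary tree can be computed in polynomial time \cite{LeisersonScSu16}. Is this still possible with unit-time tasks when $P$ is part of the input?
\end{itemize}

\end{document}
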